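# The Limits of Proximity Functions for K-means on Imbalanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xiong, Chen and Zhou derived the proximity functions that fit K-means from convex generators, and argued heuristically that all of them favor clusters of similar sizes. We determine how much of this uniformization effect the best choice of generator can remove. Consider $K\ge3$ classes of diameter at most $r$ whose convex hulls are at least $\rho$ apart. The tolerance of a distance is the least ratio of class sizes at which a globally optimal clustering can lose the classes. Up to an additive logarithmic term, squared Euclidean distance has the largest tolerance in Euclidean space, and cosine distance has the largest on the sphere (for dimension above $K$ and $\rho\le\pi/2$). On the probability simplex with total variation, the same holds for KL-divergence as the dimension $d$ tends to infinity. We also prove an inverse theorem for large $d$. A distance on the simplex whose tolerance is at least of order $1/r$ for every $r$ must have Jensen gaps within $\varepsilon$ of those of KL-divergence, after rescaling, on a subsimplex with $d^{\Omega(\varepsilon)}$ vertices. An example shows that this exponent has the optimal order.

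## 1. Introduction

K-means can be run with many proximity functions, and it is natural to hope that a well-chosen one will repair its known weaknesses. Wu et al. [16] described the available choices. Under regularity assumptions, the functions compatible with mean centroids are the *K-means distances*
$$F(x,y)=\phi(x)-\phi(y)-(x-y)^t\nabla\phi(y),$$
where the *generator* $\phi$ is convex, but not necessarily strictly convex.

They also argued that every K-means distance has a *uniformization effect*, a tendency to even out unequal class sizes. Their argument treats two clusters, truncates a Taylor expansion and holds the centroids fixed. Larger $K$ was examined in experiments with three distances. This leaves open whether some other generator has a much weaker effect.

We show that, in the worst case, none has. We measure the effect by the *tolerance*, the class imbalance at which an optimal clustering can first fail on classes of diameter $r$ and separation $\rho$. Table 1 gives the threshold $\Lambda$, where $h$ is the binary entropy in bits. The three distances tested in [16] turn out to be essentially optimal, each on its own domain.

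**Table 1. Optimal Tolerances for $K\ge3$ and $0<r<\rho$.**

| Domain and metric | Threshold $\Lambda$ | Distance |
|---|---|---|
| $\mathbb R^d$, Euclidean | $2\rho^2/r^2$ | squared Euclidean |
| sphere, angle ($d>K$, $\rho\le\pi/2$) | $2(1-\cos\frac\rho2)/(1-\cos\frac r2)$ | cosine |
| simplex, total variation ($d\to\infty$) | $2(1-h(\frac{1+\rho}2))/r$ | KL-divergence |

When $\Lambda\ge1$, no generator tolerates more than $\Lambda$ in the first two rows, or more than $\Lambda+2+o(1)$ in the third. The listed distance tolerates at least $\Lambda-3-\log_2(6K^2\Lambda)$.

The simplex, which models documents as word distributions, is the main case. There we also find the order of the best tolerance for all $d\ge4K$, provided it exceeds a constant times $\log K$. Squared Euclidean distance attains this order for $d\le1/r$, and KL-divergence attains it for $d\ge1/r$.

Finally, we show that in high dimension every distance whose tolerance is comparable to that of KL-divergence at all scales $r$ contains an approximate copy of KL-divergence. We determine the size of this copy up to a constant in the exponent.

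## 2. The Tolerance of a K-means Distance

In this section, we define the tolerance and give one criterion for failure and one for success.

Data lie in one of the domains of Table 1, with metric $\mathrm{dist}$. On the simplex $\Delta_d$, $\mathrm{dist}(x,y)=\|x-y\|_1/2$, and coordinates are called *words*. We write $U_n$ for a uniform distribution on $n$ words and $H$ for entropy in nats. The letters $c,C$ denote positive absolute constants.

A *generator* is any continuous convex function on the convex hull of the domain. By Equation (5) of [16], a partition with cluster sizes $n_j$ and centroids $\bar x_j$ has cost
$$\sum_x\phi(x)-\sum_jn_j\phi(\bar x_j).$$
We take this as the definition, so differentiability is not needed. The distances of Table 1 have generators $\|x\|^2$, $\|x\|$ and $-H(x)$.

For weights $p$, define the *gap*
$$I(p;x_1,\dots,x_m)=\sum_ip_i\phi(x_i)-\phi\Big(\sum_ip_ix_i\Big),\qquad J(x,y)=I(U_2;x,y).$$
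Merging groups with sizes $np_i$ and centroids $x_i$ raises the cost by $nI\ge0$. Two identities follow by expanding the definitions.

**(F1)** If $z_0,\dots,z_{2k}$ are equally spaced from $x$ to $y$, then
$$J(x,y)=\sum_{|i|<k}(k-|i|)J(z_{k+i-1},z_{k+i+1}).$$
The weights sum to $k^2$, and each segment on the right is $k$ times shorter than $[x,y]$.

**(F2)** If $q(\lambda)=I((1-\lambda,\lambda);x,y)$ and $\lambda\le1/2$, then
$$q(\lambda)=\tfrac12q(2\lambda)+J\big(x,(1-2\lambda)x+2\lambda y\big).$$

Throughout, $K\ge3$ and $0<r<\rho$.

**Definition 1.** *A finite multiset with $K$ classes is separated if each class has diameter at most $r$ and the convex hulls of different classes are at least $\rho$ apart. On the sphere, distances between hull points are angles. The imbalance is the ratio $n_{\max}/n_{\min}$ of the extreme class sizes.*

**Definition 2.** *A generator fails on a data set if some minimum-cost partition into at most $K$ clusters misplaces at least $n_{\min}/2$ points under every one-to-one matching of clusters to classes. The tolerance $\tau(\phi)=\tau(\phi;r,\rho)$ is the infimum of the imbalances of separated data sets on which $\phi$ fails.*

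**Lemma 1.** *Suppose that $\{x\}$, $\{y\}$, $\{x',y'\}$ and $K-3$ further singletons are separated, and that $2J(x,y)\le BJ(x',y')$. Then $\tau(\phi)\le\max(1,B)$.*

**Proof:** Let $R\ge\max(1,B)$ be rational. Take $n$ copies of each singleton and $Rn/2$ copies each of $x'$ and $y'$. The class partition costs $RnJ(x',y')$. Separating $x'$ from $y'$ and merging $x$ with $y$ costs $2nJ(x,y)$, which is no more.

The cost is concave in the numbers of copies sent to the clusters, so some optimum keeps all $K+1$ groups of copies intact. By the comparison above, it can be chosen different from the class partition. It then separates $x'$ from $y'$ or merges two classes. Either way, it misplaces at least $n/2$ points. □

**Lemma 2.** *Let $g>0$ and $\Lambda\ge1$. Suppose that in every separated data set:*

*(i) $I((1-\lambda,\lambda);x,y)\le g\,h(\lambda)$ for $x,y$ in the hull of one class;*

*(ii) $mI(U_m;x_1,\dots,x_m)\ge(m-1)\Lambda g$ for points in the hulls of $m$ distinct classes.*

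*Then $\tau(\phi)\ge\Lambda-\log_2(6K^2\Lambda)$.*

**Proof:** Take $n$ points with imbalance $R\le\Lambda-\log_2(6K^2\Lambda)$, and an optimal clustering. Call the nonempty intersection of a class and a cluster a *piece*. Give each cluster an *owner*, a class with a largest piece in it. Let $s$ count the *stray* points, which lie in clusters not owned by their class. By optimality, merging the pieces into clusters costs no more than merging them into classes.

*Merging into clusters.* Replace each piece by copies of its centroid. Split each cluster into layers by repeatedly removing one copy from every remaining piece. Splitting cannot increase the cost, and by (ii) a layer of $m$ points costs at least $(m-1)\Lambda g$. The number of layers is the size of the owner's piece. So this merging costs at least $\Lambda gs$.

*Merging into classes.* Merge one piece at a time. By (i) and the chain rule for entropy, the cost is at most $gn$ times the conditional entropy, in bits, of a random point's cluster given its class. Suppose class $i$ owns $k_i$ clusters. Conditioning on whether the point is stray bounds the cost by
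$$g\Big(nh(s/n)+s\log_2K+n_{\max}\sum_{k_i\ge1}\log_2k_i\Big).$$
If $t$ classes own no cluster, the last sum is at most $\sum_{k_i\ge1}(k_i-1)\le t\le s/n_{\min}$.

For $s>0$ we have $nh(s/n)\le s\log_2(en/s)$, so the two estimates give $\Lambda\le R+\log_2(eKn/s)$. Since $n\le KRn_{\min}$,
$$s\le eK^2R\,2^{R-\Lambda}n_{\min}<n_{\min}/2.$$
Hence $t=0$, ownership is a bijection, and only the $s$ stray points are misplaced. □

## 3. The Weakest Possible Uniformization Effect

Here we prove the bounds of Table 1. Put $\eta(\rho)=1-h(\frac{1+\rho}2)$. We use the standard formulas
$$\eta(\rho)\ln2=\sup_{v>0}(\rho v-\ln\cosh v)=\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)}.$$
The series gives $\rho^2/2\le\eta(\rho)\le\rho^2$. The upper bound says that $h(\lambda)\ge4\lambda(1-\lambda)$.

### 3.1 Euclidean and Directional Data

**Theorem 1.** *In the first two rows of Table 1, every generator has $\tau(\phi)\le\Lambda$. Squared Euclidean distance on $\mathbb R^d$ has tolerance at least $\Lambda-\log_2(6K^2\Lambda)$. Cosine distance on the sphere has tolerance at least $\Lambda-3-\log_2(6K^2\Lambda)$.*

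**Proof:** *Euclidean space.* Restrict $\phi$ to a line, where $\phi''$ is a nonnegative measure. The function $t\mapsto J(t-s/2,t+s/2)$ is the convolution of $\phi''$ with the kernel $\frac12(s/2-|t|)_+$, whose integral is $s^2/8$.

For a segment of length $T$, let $a$ be the least gap of a pair at distance $\rho$ centered in the segment. Let $g$ be the greatest gap of a pair at distance $r$ centered within $\rho$ of it. Integrating the two convolutions gives
$$aT\le(\rho/r)^2g\,(T+2\rho).$$
Now take two distant segments. Choose $x,y$ attaining $a$ in the one with smaller $g$, and $x',y'$ attaining $g$ in the other. Lemma 1 applies with $B=\Lambda(1+2\rho/T)$, and we let $T\to\infty$.

For $\phi=\|x\|^2$ we have $I=\sum_{i<j}p_ip_j\|x_i-x_j\|^2$. So Lemma 2 applies with $g=r^2/4$.

*The sphere.* Put $x,y$ at angle $\rho$ in one coordinate plane and $x',y'$ at angle $r$ in an orthogonal one. Use further basis vectors for the other classes, and rotate the whole configuration uniformly at random. The rotational average of $\phi$ is $\psi(\|x\|)$ with $\psi$ convex. A pair at angle $\theta$ has expected gap $\psi(1)-\psi(\cos\frac\theta2)$. Since $(\psi(1)-\psi(t))/(1-t)$ is nondecreasing, some rotation has $2J(x,y)\le\Lambda J(x',y')$. Lemma 1 applies.

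For $\phi=\|x\|$, put $\kappa(t)=1-\sqrt{1-t}$ and $g=\kappa(\sin^2\frac r2)=1-\cos\frac r2$. Points in a class hull have lengths in $[\cos r,1]$ and mutual angles at most $r$. The quantity $\sum\|v_i\|-\|\sum v_i\|$ cannot decrease when a vector is lengthened. Since $\kappa$ is convex and $\kappa(0)=0$, the gap in (i) is at most
$$\kappa\big(4\lambda(1-\lambda)\sin^2\tfrac r2\big)\le g\,h(\lambda).$$
Likewise, the left side of (ii) is at least
$$m\cos r\cdot\kappa\big((2-\tfrac2m)\sin^2\tfrac\rho2\big)\ge(m-1)\Lambda g\cos r.$$
Finally, $\Lambda(1-\cos r)\le4\Lambda g<3$. Apply Lemma 2 with $\Lambda-3$. If $\Lambda<4$, the claim is trivial. □

### 3.2 Distributional Data

The simplex has no transitive group of isometries to average over, so this case needs a different argument. We first prove a sharp multi-point form of Pinsker's inequality.

**Lemma 3.** *Let $\phi=-H$. If $x_1,\dots,x_m\in\Delta_d$ are pairwise at least $\rho$ apart, then*
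$$mI(U_m;x_1,\dots,x_m)\ge2(m-1)\eta(\rho)\ln2.$$

**Proof:** Assume $m\ge2$. Draw $i$ uniformly and a word $w$ from $x_i$. Then $I$ is the KL-divergence from their joint law to the product of the marginals.

For each $w$, sort the numbers $x_i(w)$ increasingly. Give them the scores $\sigma(i,w)=-(m-1),-(m-3),\dots,m-1$ in that order. Under the joint law,
$$\mathbb E\sigma=\frac1m\sum_{i<j}\|x_i-x_j\|_1\ge(m-1)\rho.$$
Under the product law, $\sigma$ is uniform on its $m$ values. Put $a=2/m$, and let $v>0$. The inequality $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$, with $f=av\sigma$, gives
$$I\ge(2-a)\rho v-\ln\frac{a\sinh v\cosh v}{\sinh av}.$$
With $T=\tanh v$, convexity of $t\mapsto t^{a-1}$ gives
$$\frac{\sinh av}{\cosh^av}=\frac{(1+T)^a-(1-T)^a}2\ge aT.$$
Thus $I\ge(2-a)(\rho v-\ln\cosh v)$, and we take the supremum over $v$. □

**Theorem 2.** *Let $\rho\le1$ and $\Lambda=2\eta(\rho)/r\ge1$. On every $\Delta_d$, KL-divergence has tolerance at least $\Lambda-\log_2(6K^2\Lambda)$. If $\ell\ge1$ is an integer and $d\ge K+2^{\ell+3}/r$, then every generator on $\Delta_d$ satisfies*
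$$\tau(\phi)\le\Lambda+2+\frac{4\log_2(\ell+1)+8}{\ell r}.$$

**Proof:** Two points at distance $\delta$ can be written as $(1-\delta)z+\delta x'$ and $(1-\delta)z+\delta y'$. Mutual information is convex in the channel, so their KL gap is at most $\delta h(\lambda)\ln2$. With Lemma 3, this verifies Lemma 2 for $g=r\ln2$.

For the upper bound, given a generator on $\Delta_D$, define
$$a_\rho=\min_{\mathrm{dist}(x,y)\ge\rho}J(x,y),\qquad g_r=\max_{\mathrm{dist}(x,y)\le r}J(x,y).$$
We use the following reduction.

$(*)$ *If $d\ge2D+K$ and every generator on $\Delta_D$ has $2a_\rho\le Bg_r$, then every generator on $\Delta_d$ has $\tau\le\max(1,B)$.*

To see this, take two faces on disjoint sets of $D$ words. Choose $x,y$ attaining $a_\rho$ in the face with smaller $g_r$, and $x',y'$ attaining $g_r$ in the other. Use remaining vertices for the other classes, and apply Lemma 1.

Let $N$ be a power of two in $[2/r,4/r)$, and let $D=2^\ell N$. Averaging $\phi$ over permutations of the $D$ words neither decreases $a_\rho$ nor increases $g_r$. So we may assume that $\phi$ is symmetric. We compare two ways of moving away from $U_D$.

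*Steps of size $r$.* Let $N\le n\le D/2$. Pair up the words of $U_{2n}$, and process the pairs in batches of at most $\lfloor rn\rfloor$. In a batch, move the mass of each pair to its first word. Moving it to the second word would give a rearrangement of the result. The two outcomes are at most $r$ apart, and their midpoint is the current point. So each batch raises $\phi$ by at most $g_r$, and
$$\phi(U_n)-\phi(U_{2n})\le g_r\Big\lceil\frac n{\lfloor rn\rfloor}\Big\rceil\le g_r\Big(\frac1r+1+\frac2{r^2n}\Big).$$
By symmetry and convexity, $\phi(U_n)$ is nonincreasing in $n$. Summing over powers of two gives, for all $N\le n\le D$,
$$\phi(U_n)-\phi(U_D)\le g_r\Big[\Big(\frac1r+1\Big)\Big(\log_2\frac Dn+1\Big)+\frac2r\Big].\tag{1}$$

*Steps of size $\rho$.* Identify the words with $\{0,1\}^\ell\times\{1,\dots,N\}$. Let $x_i$ be the product distribution whose first $i$ bits equal $1$ with probability $(1+\rho)/2$ and whose other components are uniform. Then $x_{i-1}$ is the midpoint of $x_i$ and its image under flipping bit $i$, and these two points are $\rho$ apart. Hence
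$$\phi(x_\ell)-\phi(U_D)\ge\ell a_\rho.$$

Conditioning on the number of ones writes $x_\ell$ as a mixture of at most $\ell+1$ uniform distributions, each on $n\ge N$ words. The chain rule for entropy gives
$$\mathbb E\log_2(D/n)\le\ell\eta(\rho)+\log_2(\ell+1).$$
By convexity and (1),
$$2a_\rho\le g_r\Big[\Lambda(1+r)+\frac{4\log_2(\ell+1)+8}{\ell r}\Big].$$
Since $\Lambda r\le2$, the theorem follows from $(*)$. □

### 3.3 The Tolerance and the Dimension

Theorem 2 identifies the constant for very large vocabularies. The order of magnitude can be found for smaller ones too.

**Theorem 3.** *Let $d\ge4K$, $\rho\le1$ and*
$$\Lambda_d=\frac{\rho^2}{r^2\min(d,1/r)}\ge1.$$
*Every generator on $\Delta_d$ has $\tau(\phi)\le C\Lambda_d$. Tolerance at least $\Lambda_d-\log_2(6K^2\Lambda_d)$ is attained by squared Euclidean distance if $d\le1/r$, and by KL-divergence if $d\ge1/r$.*

**Proof:** Put $k=\min(\lfloor(d-K)/4\rfloor,\lfloor1/r\rfloor)\ge c\min(d,1/r)$. Arrange $2k$ words in pairs. For $\sigma\in\{\pm1\}^k$, let $x_\sigma$ be uniform on the words that $\sigma$ selects, one from each pair.

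Starting from $U_{2k}$, reveal the signs of a uniformly random $\sigma$ one at a time. Each step moves from the midpoint of a segment of length $1/k$ to a random endpoint. By (F1), it raises $\mathbb E\phi$ by at most $\lceil1/(kr)\rceil^2g_r$. Since $x_\sigma$ and $x_{-\sigma}$ are at distance $1$, a second use of (F1) gives
$$\frac{a_\rho}{4\rho^2}\le\lfloor1/\rho\rfloor^2a_\rho\le\mathbb EJ(x_\sigma,x_{-\sigma})=\mathbb E\phi(x_\sigma)-\phi(U_{2k})\le\frac{4g_r}{kr^2}.$$
Now apply $(*)$.

For attainment, the simplex satisfies
$$\tfrac4d\,\mathrm{dist}(x,y)^2\le\|x-y\|^2\le2\,\mathrm{dist}(x,y)^2.$$
So squared Euclidean distance meets the conditions of Lemma 2 with $g=r^2/2$ and any threshold up to $4\rho^2/(dr^2)$. KL-divergence meets them with any threshold up to $2\eta(\rho)/r\ge\rho^2/r$. □

## 4. Copies of KL-divergence

In this section, we describe the distances that are competitive with KL-divergence. For a generator on $\Delta_d$, let
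$$M(\phi)=\sup_{x\ne y}\frac{J(x,y)}{\mathrm{dist}(x,y)}.$$
This is finite for every Lipschitz generator. For $-H$ it equals $\ln2$, and $J$ is the Jensen–Shannon divergence $\mathrm{JS}$.

A *copy* of $\Delta_m$ is a map $Ex=\sum_ix_ib_i$, where $b_1,\dots,b_m\in\Delta_d$ have disjoint supports. It preserves total variation, KL-divergence and the Hellinger distance $\mathrm{hel}(x,y)=\|\sqrt x-\sqrt y\|$. Recall that $\mathrm{hel}(x,y)^2\le\|x-y\|_1$.

### 4.1 Two Lemmas

**Lemma 4.** *If $M(\phi)\le1$, then:*

*(a) $I(p;x_1,\dots,x_m)\le3(1+H(p))$;*

*(b) moving every $x_i$ by Hellinger distance at most $\delta$ changes $I$ by at most $C(1+H(p))\delta$;*

*(c) exchanging two entries of $x$, both at most $\omega\le1$, changes $J(x,y)$ by at most $C\omega\ln(e/\omega)$.*

**Proof:** The functions $\mathbb E\phi((1-t)x+tZ)$, where $Z$ has a smooth density compactly supported in the interior, have $M\le1$ and converge uniformly to $\phi$ as $t\to0$. So we may assume that $\phi$ is smooth. By continuity, we may also assume that the $x_i$ are interior.

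By (F2), $q(\lambda)\le q(2\lambda)/2+2\lambda$, so $q(2^{-k})\le2k2^{-k}$. Concavity of $q$ then gives $q(\lambda)\le3\lambda\ln(e/\lambda)$. If $\lambda z\le x$ coordinatewise, write $x=\lambda z+(1-\lambda)z'$. The gap of this mixture is $\lambda F(z,x)+(1-\lambda)F(z',x)$. Therefore
$$F(z,x)\le3\ln(e/\lambda)\quad\text{whenever }\lambda z\le x.\tag{2}$$
With $\bar x=\sum p_ix_i$, we have $I=\sum p_iF(x_i,\bar x)$, which proves (a).

The derivative of $I$ in $x_i$ along a zero-sum vector $v$ is $p_i\gamma^tv$, where $\gamma=\nabla\phi(x_i)-\nabla\phi(\bar x)$. Add a constant to the entries of $\gamma$ so that $\gamma^tx_i=0$. Let $z$ be $x_i$ conditioned on a set of words of mass $\lambda$. By (2),
$$|\gamma^tz|=|F(z,\bar x)-F(z,x_i)-F(x_i,\bar x)|\le6\ln\frac e{\lambda p_i}.$$
Thus the sets $\{\gamma>s\}$ and $\{\gamma<-s\}$ each have $x_i$-mass at most $(e/p_i)e^{-s/6}$. Integrating this tail bound, and separately conditioning on a single word $w$, gives
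$$\sum_wx_i(w)\gamma_w^2\le C\ln^2\frac e{p_i},\qquad|\gamma_w|\le6\ln\frac e{p_ix_i(w)}.\tag{3}$$

Move $x_i$ linearly to $x_i'=x_i+v$. At time $t$, the moving point dominates $\min(t,1-t)(x_i+x_i')$. Also $\sum_wv_w^2/(x_i+x_i')(w)\le2\,\mathrm{hel}(x_i,x_i')^2$. By Cauchy–Schwarz and (3), the derivative is at most
$$Cp_i\ln(e/p_i)\,\delta\big/\sqrt{\min(t,1-t)}$$
in absolute value. Integrating over $t$ and summing over $i$ proves (b).

In (c), $v$ has two nonzero entries, of a common size $\beta\le\omega$. At time $t$, both moving entries are at least $\min(t,1-t)\beta$. Integrating the second bound in (3) gives $C\beta\ln(e/\beta)$, which is increasing in $\beta$. □

The next lemma gives a distribution that hardly changes, up to rearrangement, when its words are split. It is a tapered version of the harmonic vector of van Dam and Hayden [5].

**Lemma 5.** *For large $N$ there is $b\in\Delta_N$, with entries at most $N^{-1/4}$, having the following property. Let $0<\delta\le1/4$ and $N\ge N_0(\delta)$. For every probability vector $\lambda$ with at most $N^{\delta/2}$ entries, some rearrangement of $b\otimes\lambda$ is within Hellinger distance $C\delta$ of $b$ padded with zeros.*

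**Proof:** For a nonnegative vector $x$, define the profile $P_x(s)=e^{-s}\#\{j:x_j>e^{-s}\}$ on $\mathbb R$. Its integral is $\|x\|_1$, and profiles add over disjoint supports. Moreover,
$$P_{x\otimes\lambda}(s)=\sum_i\lambda_iP_x(s+\ln\lambda_i).\tag{4}$$
The norm $\|P_x-P_y\|_{L^1}$ equals the $\ell_1$ distance between the decreasing rearrangements of $x$ and $y$, and is at most $\|x-y\|_1$.

Put $L=\ln N$. For $f\ge0$ supported in $[1/4,3/4]$, let $z[f]_j=f(\ln j/L)/(Lj)$ for $j\le N$. We claim that
$$\big\|P_{z[f]}-f(\cdot/L)/L\big\|_{L^1}=o(1),\tag{5}$$
uniformly over $f$ with a given Lipschitz constant.

First let $f=a\mathbf1_{(\alpha,\beta]}$. Counting entries gives $P_{z[f]}=a/L+O(e^{-\sqrt L})$ on $[\alpha L+\sqrt L,\beta L]$. This accounts for all but $o(1)$ of the total mass $a(\beta-\alpha)+o(1)$. So (5) holds for indicators, and by additivity for step functions. A uniform change of $\zeta$ in $f$ changes both functions in (5) by $O(\zeta)$ in $L^1$. Finitely many step functions approximate the Lipschitz family within $\zeta$, which proves the claim.

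Take $f(t)=8\sin^2(4\pi t)$ on $[1/4,1/2]$ and zero elsewhere. Let $b$ be $z[f]$ divided by its mass, which is $1+o(1)$. Its entries are at most $N^{-1/4}$ for large $N$. Define
$$f_\lambda(t)=\sum_i\lambda_if\big(t-\min\{\delta,\ln(1/\lambda_i)/L\}\big).$$
Entries $\lambda_i<N^{-\delta}$ have total mass at most $N^{-\delta/2}$. By (4) and (5), a rearrangement of $b\otimes\lambda$ is therefore within $o(1)$ of $z[f_\lambda]$ in $\ell_1$.

Since $\sqrt f$ is Lipschitz and $f_\lambda$ averages shifts of $f$ by at most $\delta$, we have $|\sqrt{f_\lambda}-\sqrt f|\le C\delta$ everywhere. Hence $\mathrm{hel}(z[f_\lambda],z[f])\le C\delta$, and the triangle inequality finishes the proof. □

### 4.2 The Size of the Copy

**Theorem 4.** *Let $0<\varepsilon<1$ and $d\ge d_0(\varepsilon)$. For every generator on $\Delta_d$ with $M(\phi)<\infty$, there are $A\ge0$ and a copy $E$ of $\Delta_m$, with $m\ge d^{c\varepsilon}$, such that*
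$$|J(Ex,Ey)-A\,\mathrm{JS}(x,y)|\le\varepsilon M(\phi)\qquad\text{for all }x,y\in\Delta_m.\tag{6}$$

**Proof:** The case $M(\phi)=0$ is trivial, so let $M(\phi)=1$. It suffices to obtain error $C\varepsilon$ for $\varepsilon\le1/4$. Put $N=\lfloor\sqrt d\rfloor$ and $m=\lfloor N^{\varepsilon/2}\rfloor$, and take $b$ from Lemma 5.

Let $\bar\phi$ be the average of $\phi$ over permutations of the words. For $x$ with at most $m$ entries, set $\Phi(x)=\bar\phi(b\otimes x)$, padding with zeros. Then $\Phi$ is convex and symmetric, ignores zero entries, and has $M(\Phi)\le1$. All $o(1)$ terms below are uniform in $\phi$ as $d\to\infty$.

*Step 1: splitting words.* A *splitting* $S$ replaces each word by several words in fixed proportions. Suppose at most $m$ words result. Apply Lemma 5 to each original word. This gives one permutation that carries $b\otimes Sx$ to within Hellinger distance $C\varepsilon$ of $b\otimes x$, for all $x$ at once. By Lemma 4(b),
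$$|I_\Phi(p;Sx_1,Sx_2,\dots)-I_\Phi(p;x_1,x_2,\dots)|\le C(1+H(p))\varepsilon.\tag{7}$$
If the number of resulting words stays bounded, Lemma 5 applies with arbitrarily small $\delta$. Then $\varepsilon$ in (7) can be replaced by $o(1)$.

*Step 2: a fixed number $n$ of words.* For $x\in\Delta_n$, let
$$G(x)=\Phi(U_1)-\Phi(x)=I_\Phi(x;e_1,\dots,e_n),\qquad A=G(U_2)/\ln2.$$
Thus $0\le A\le1/\ln2$. We have $G(x\otimes y)-G(y)=I_\Phi(x;e_1\otimes y,\dots,e_n\otimes y)$, which equals $G(x)+o(1)$ by Step 1 when $y$ has bounded length. So for fixed $k$ and $j$,
$$G(x^{\otimes k})=kG(x)+o(1),\qquad G(U_{2^j})=Aj\ln2+o(1).$$

Let $k$ be large. Let $y$ be $x^{\otimes k}$ conditioned on the entries lying between the two values $\exp(-kH(x)\pm k^{2/3})$. By Chebyshev's inequality, the discarded mass is $O_n(k^{-1/3})$. Lemma 4(a) bounds the gap of this two-part mixture by $C$, and $G$ of each part by $O_n(k)$. Hence $G(x^{\otimes k})=G(y)+O_n(k^{2/3})$.

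There are integers $j_\pm\ge0$ with $j_\pm\ln2=kH(x)+O(k^{2/3})$ such that $y$ has at most $2^{j_+}$ nonzero entries, each at most $2^{-j_-}$. Since $G$ is symmetric and concave,
$$G(U_{2^{j_-}})\le G(y)\le G(U_{2^{j_+}}).$$
Therefore $G(x)=AH(x)+O_n(k^{-1/3})+o(1)$. As $k$ is arbitrary, $J_\Phi=A\,\mathrm{JS}+o(1)$ uniformly on $\Delta_n$.

*Step 3: all $m$ words.* Let $n=\lceil\varepsilon^{-2}\rceil$ and $x,y\in\Delta_m$. Discard words with $x_i+y_i=0$. Group the others by the value of $x_i/(x_i+y_i)$, using $n$ intervals of length $1/n$. Merging each group gives vectors $\hat x,\hat y$ on at most $n$ words.

Let $S$ split the groups again in proportion to $x_i+y_i$. Then $\|S\hat x-x\|_1$ and $\|S\hat y-y\|_1$ are at most $2/n$, so the Hellinger errors are at most $\sqrt2\,\varepsilon$. Lemma 4(b) and (7) give $J_\Phi(x,y)=J_\Phi(\hat x,\hat y)+O(\varepsilon)$. The same holds for $\mathrm{JS}$, which is invariant under splitting. By Step 2,
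$$|J_\Phi(x,y)-A\,\mathrm{JS}(x,y)|\le C\varepsilon.$$

*Step 4: removing the symmetrization.* Let $\pi$ be a uniform permutation of the $d$ words, and put $Ex=\pi(b\otimes x)$. Then $J(Ex,Ey)$ has mean $J_\Phi(x,y)$.

Fix $x,y$, and let $\omega=b\otimes(x+y)$. Reveal $\pi$ one word at a time, in decreasing order of $\omega$. Two choices for the image of word $j$ can be coupled so that the permutations differ by exchanging the images of $j$ and a later word. By Lemma 4(c), the $j$th martingale difference is at most $C\omega_j\ln(e/\omega_j)$.

Since $\sum\omega_j=2$ and $\omega_j\le2N^{-1/4}$, the squares of these bounds sum to at most $CN^{-1/5}$. Azuma's inequality gives
$$\Pr\big(|J(Ex,Ey)-J_\Phi(x,y)|>\varepsilon\big)\le2\exp(-c\varepsilon^2N^{1/5}).$$
The simplex $\Delta_m$ has a Hellinger $\varepsilon$-net of size at most $(3/\varepsilon)^m$, and $m\le N^{1/8}$. So for large $d$, some $\pi$ works for all pairs in the net. Lemma 4(b) extends the estimate to all pairs. □

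The constant $A$ in Theorem 4 may vanish. Good tolerance rules this out.

**Corollary 1.** *Let $0<\alpha\le\rho\le1$, $0<\varepsilon<1$ and $d\ge d_0(\alpha,\varepsilon,K)$. Suppose a generator on $\Delta_d$ has $\tau(\phi;r,\rho)\ge\alpha/r$ for all $0<r<\rho$. Then there are $A>0$ and a copy $E$ of $\Delta_m$, with $m\ge d^{c\alpha^2\varepsilon}$, such that*
$$|J(Ex,Ey)/A-\mathrm{JS}(x,y)|\le\varepsilon\qquad\text{for all }x,y\in\Delta_m.$$
*For any data in this copy, every optimal $K$-clustering for $\phi$ is optimal for KL-divergence up to $4\varepsilon\lceil\log_2K\rceil$ per point.*

**Proof:** Take two faces on disjoint sets of $\lfloor(d-K)/2\rfloor$ words. Let $M_1\le M_2$ be the values of $M$ on them. Let $x,y$ have disjoint supports in one face, and let $x',y'$ lie in the other with $0<\mathrm{dist}(x',y')<\alpha$. Lemma 1, with $r=\mathrm{dist}(x',y')$, forces $J(x,y)>0$ and
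$$J(x',y')\le2J(x,y)\,\mathrm{dist}(x',y')/\alpha.$$
By (F1) with $k=\lfloor1/\alpha\rfloor+1$, the value of $M$ on the other face is at most $4J(x,y)/\alpha^2$. Thus $M_1$ and $M_2$ are positive and finite. Every disjointly supported pair in the first face has gap at least $\alpha^2M_1/4$.

Apply Theorem 4 to that face with accuracy $\alpha^2\varepsilon/8$. Evaluating (6) at two vertices gives $A\ge\alpha^2M_1/8$, which proves the first claim.

The continuous function $\phi(Ex)/A+H(x)$ has midpoint gaps at most $\varepsilon$ in absolute value. By (F2), its two-point gaps are at most $2\varepsilon$. Merging along a balanced binary tree bounds its $K$-point gaps by $2\varepsilon\lceil\log_2K\rceil$. The cost per point of a partition is a constant minus the gap of its centroids, so the second claim follows. □

**Example 1.** *Let $\phi(x)=\sum_i\psi(x_i)$, where $\psi(0)=0$, $\psi''(t)=\nu(t)/t$ and*
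$$\nu(t)=1+\min\Big\{1,\frac{\ln(1/t)}{3\ln d}\Big\}.$$
*Then every copy satisfying (6), for any $A$, has $m\le3d^{C\varepsilon}$.*

**Proof:** Since $1\le\nu\le2$, all gaps lie between those of KL-divergence and twice those. In particular, $M(\phi)\le2\ln2$. For disjointly supported $x,y$,
$$J(x,y)=\frac12\sum_i\big(x_i\theta(x_i)+y_i\theta(y_i)\big),\qquad\theta(t)=\int_0^1\min(s,1-s)\,\nu(ts)\,\frac{ds}s.$$
The function $\theta$ is nonincreasing. Assume $m\ge2$, and put $k=\lfloor m/2\rfloor$. For $t\ge d^{-2}$, the range $s\ge1/2$ gives
$$\theta(t/k)-\theta(t)\ge(\ln2-\tfrac12)\frac{\ln k}{3\ln d}.$$
Entries below $d^{-2}$ carry at most $1/d$ of the mass of each vertex $b_i$ of the copy. Therefore
$$J\Big(\frac1k\sum_{i\le k}b_i,\ \frac1k\sum_{i\le k}b_{k+i}\Big)-\frac1k\sum_{i\le k}J(b_i,b_{k+i})\ge c\,\frac{\ln k}{\ln d}.$$
Every pair here has $\mathrm{JS}=\ln2$, so (6) bounds the left side by $2\varepsilon M(\phi)$. Hence $k\le d^{C\varepsilon}$. □

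**Remark:** By Lemma 2 and the trivial bound $\tau\ge1$, both KL-divergence and Example 1 satisfy the hypothesis of Corollary 1, with $\alpha$ depending only on $\rho$ and $K$. For Example 1 and $\varepsilon\le1/2$, the corollary's conclusion forces $A\le C$. So the linear dependence of the exponent on $\varepsilon$ is optimal in the corollary as well.

## 5. Related Work

Three lines of work are closest to ours.

First, the uniformization effect was studied for squared Euclidean distance by Xiong et al. [17] and for K-means distances by Wu et al. [16]. The latter builds on Bregman clustering [4] and KL clustering of words [6]. Ackerman et al. [1] showed that the K-means objective is sensitive to point weights. Kłopotek [11] gave size-dependent gap conditions for Euclidean optimality, and showed that no fixed gap suffices for all class sizes. So the trade-off between separation and imbalance is known for squared Euclidean distance. We know of no earlier quantitative bound that holds for every generator.

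Second, Jiao et al. [10] and Harremoës [9] characterize KL-divergence among Bregman divergences by exact invariance or locality. Corollary 1 assumes only clustering performance, and its conclusion is correspondingly approximate and confined to a subsimplex. Manthey and Röglin [13] transfer Euclidean running-time examples to sufficiently smooth Bregman divergences by shrinking them. Our copies preserve total variation.

Third, several of our tools come from elsewhere.

- Comparing convexity and smoothness along martingales follows Pisier [15]. Entropy bounds for approximately convex functions appear in Dilworth et al. [7].
- Theorem 4 follows the pattern of Krivine's theorem [12] and its quantitative form [2], and is related to the approximate Ramsey property of $\ell_1^n$ [8]. What we add is the statement for gaps, with the sharp size $d^{\Theta(\varepsilon)}$.
- The near-invariance of harmonic vectors under tensor products is due to van Dam and Hayden [5].
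- Step 2 of Theorem 4 is a standard tensor-power argument, used for norms in [3]. Step 4 is a weighted form of Maurey's martingale argument [14].

## 6. Conclusions

We found the best worst-case tolerance of class imbalance among all K-means distances with $K\ge3$, up to an additive logarithmic term, in the three settings of Table 1. In each setting a classical distance attains it, so the freedom to choose a generator cannot substantially weaken the uniformization effect. On large simplices, every distance with tolerance of order $1/r$ at all scales contains an approximate copy of KL-divergence of polynomial size. Our results concern global optima and generators fixed before the data are seen. They do not cover $K=2$ or the local optima reached by the K-means iterations.

## References

[1] M. Ackerman, S. Ben-David, S. Brânzei, and D. Loker. Weighted clustering. In *Proc. AAAI*, 2012.

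[2] D. Amir and V. Milman. A quantitative finite-dimensional Krivine theorem. *Israel J. Math.*, 50, 1985.

[3] G. Aubrun and I. Nechita. The multiplicative property characterizes $\ell_p$ and $L_p$ norms. *Confluentes Math.*, 3, 2011.

[4] A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6, 2005.

[5] W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Phys. Rev. A*, 67, 2003.

[6] I. Dhillon, S. Mallela, and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 3, 2003.

[7] S. Dilworth, R. Howard, and J. Roberts. Extremal approximately convex functions and estimating the size of convex hulls. *Adv. Math.*, 148, 1999.

[8] V. Ferenczi, J. Lopez-Abad, B. Mbombo, and S. Todorcevic. Amalgamation and Ramsey properties of $L_p$ spaces. arXiv:1903.05504.

[9] P. Harremoës. Divergence and sufficiency for convex optimization. arXiv:1701.01010.

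[10] J. Jiao, T. Courtade, A. No, K. Venkat, and T. Weissman. Information measures: the curious case of the binary alphabet. *IEEE Trans. Inf. Theory*, 60, 2014.

[11] M. Kłopotek. An aposteriorical clusterability criterion for k-means++ and simplicity of clustering. arXiv:1704.07139.

[12] J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. of Math.*, 104, 1976.

[13] B. Manthey and H. Röglin. Worst-case and smoothed analysis of k-means clustering with Bregman divergences. *J. Comput. Geom.*, 4, 2013.

[14] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 288, 1979.

[15] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[16] J. Wu, H. Xiong, J. Chen, and W. Zhou. A generalization of proximity functions for K-means. In *Proc. ICDM*, 2007.

[17] H. Xiong, J. Wu, and J. Chen. K-means clustering versus validation measures: a data distribution perspective. In *Proc. KDD*, 2006.
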